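# Canonical realizations of polynomial response maps: algebraicity at the initial state, fractions of polynomial systems, and a conjecture of Hazewinkel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sontag proved that a polynomial response map over an infinite field has a unique canonical realization. If that realization has finite dimension $n$, some dense open subset of its state space is an algebraic variety. We show that this subset can be chosen to contain the initial state. The states near which the space is not a variety form a closed set of dimension at most $n-2$, which no input can leave. It follows that a polynomial response map is finitely realizable if and only if it is a fraction $a/b$, where $a$ and $b$ are outputs of a polynomial system and $b=1$ at equilibrium. Dimension $n+1$ suffices for that system, and cannot in general be lowered to $n$. Whether the denominator can be dispensed with is undecidable. We also disprove, in dimension two, Hazewinkel's conjecture that the canonical state space of a polynomial system is a finite union of quasi-affine varieties.

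## 1. Introduction

The realization theory of discrete-time polynomial input/output maps was developed in Sontag's 1976 thesis. We cite its recent revision, Sontag (2026), as [S]. Its main theorem provides each polynomial response map $f$ with a canonical realization $\Sigma_f$, unique up to isomorphism. When $f$ has a finite-dimensional realization, $\Sigma_f$ is *almost polynomial* ([S], Theorems 4.3 and 5.1). In particular, its state space $X_f$ has a dense open subset which is an affine variety.

The theorem does not say where this subset lies. All trajectories begin at one equilibrium state $x^\#$. If $x^\#$ lay outside every such subset, none of them would describe even the first step of a trajectory. A finite description of the reachable states is given in [S], Theorem 8.1, but only when $f$ is already known to have a polynomial realization.

We strengthen the main theorem without adding any hypothesis. Let $f$ be finitely realizable over an infinite field, and put $n=\dim\Sigma_f$.

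- *The space $X_f$ is an affine variety in a neighborhood of $x^\#$. The states having no such neighborhood form a closed set of dimension at most $n-2$, invariant under all inputs* (Theorem 4.1).
- *One can write $f=a/b$, where $(a,b)$ is the response of a polynomial system of dimension at most $n+1$ and $b=1$ at equilibrium.* This property characterizes finite realizability. So does the existence of a rational realization regular at the initial state, or of a formal one. So does finite dimensionality of the cotangent space of $X_f$ at the single point $x^\#$ (Theorem 4.2).

We then show that the natural global versions of these statements are false, over every infinite field.

- *There is a polynomial system in the plane whose canonical state space is not a finite union of quasi-affine varieties* (Theorem 5.1). This refutes a conjecture of Hazewinkel, recorded as open in [S], Section 8.1. No example of lower dimension exists.
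- *There is an $f$ with $n=3$ which has no polynomial realization, and for which the bound $n+1$ is attained* (Theorem 5.2).
- *No algorithm decides whether a finitely realizable $f$, given by a rational system with integer coefficients, has a polynomial realization* (Theorem 6.1). The problem of finding such a test is raised in [S], Section 8.4.

Section 7 gives a negative answer, in characteristic zero, to the question on bounded-time reachability posed in the same section of [S]. Section 8 discusses earlier work and the origin of the tools.

## 2. The Systems Setup

Fix an infinite field $k$, an input set $U=k^m$, and an output set $k^p$. Algebras are commutative $k$-algebras.

Let $\xi_j$ be an $m$-tuple of indeterminates, standing for the input applied $j$ steps ago. Write $k[[\xi]]$ for the domain of all formal power series in $\xi_1,\xi_2,\dots$, and $\psi(0)$ for the constant term of $\psi$. The homomorphism $\epsilon_t$ sets $\xi_j=0$ for $j>t$. The *Volterra series* are the series of finite degree in each variable. They form a subalgebra $\Psi$, and a *polynomial response map* is an element $f\in\Psi^p$.

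For a further $m$-tuple $T$ of indeterminates and for $u\in U$, put
$$\theta\psi=\psi(T,\xi_1,\xi_2,\dots)\in\Psi[T],\qquad \psi^u=\psi(u,\xi_1,\xi_2,\dots)\in\Psi .$$
A subspace $V\subseteq\Psi$ is *invariant* if $\theta V\subseteq V[T]$. Since $k$ is infinite, this is equivalent to stability under all the maps $\psi\mapsto\psi^u$. The *observation algebra* $\mathcal A_f$ is the smallest invariant subalgebra containing the components of $f$. Its elements with zero constant term form a maximal ideal $\mathfrak m_f$.

A *$k$-system* consists of a state space $X(C)=\operatorname{Hom}(C,k)$, where $C$ is an algebra of functions, a transition map $P$ dual to a homomorphism $C\to C[T]$, an output $h\in C^p$, and an initial state $x^\#$ with $P(x^\#,0)=x^\#$. The state space carries the Zariski topology. The dimension of a closed subset is the supremum of $\operatorname{trdeg}C/\mathfrak p$ over the primes $\mathfrak p$ containing its ideal. The system is *polynomial* if $C$ is finitely generated.

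Expressing functions of the current state in terms of past inputs gives a homomorphism $C\to\Psi$ ([S], Lemma 4.6). Its image is invariant, and it sends $h$ to the response of the system. Conversely, each invariant subalgebra containing the components of $f$ defines a realization of $f$. Hence:

**(S1)** $f$ has a polynomial realization of dimension at most $d$ if and only if its components lie in a finitely generated invariant subalgebra of $\Psi$ of transcendence degree at most $d$.

The canonical realization $\Sigma_f$ is the one defined by $\mathcal A_f$. The map $f$ is *finitely realizable* if some finite-dimensional $k$-system realizes it. We use two more facts from [S].

**(S2)** $f$ is finitely realizable if and only if $\operatorname{trdeg}\mathcal A_f<\infty$. In that case $\mathcal A_f$ embeds in a polynomial ring in finitely many variables, and $\mathcal A_f[1/s]$ is finitely generated for some $s\neq0$ (Theorem 5.1 and Lemma 3.11).

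**(S3)** For every subalgebra $B\subseteq\Psi$, $\operatorname{trdeg}B=\sup_t\operatorname{trdeg}\epsilon_tB$ (Lemma 4.2).

**Definition 2.1.** A *formal system* in variables $x=(x_1,\dots,x_N)$ consists of $P\in k[[x,T]]^N$ with $P(0,0)=0$, and $h\in k[[x]]^p$. Its *state series* is the unique $g\in k[[\xi]]^N$ such that
$$g(0)=0,\qquad g(\xi_1,\xi_2,\dots)=P\bigl(g(\xi_2,\xi_3,\dots),\xi_1\bigr).\tag{2.1}$$
The system *realizes* $f$ if $h(g)=f$. It is *rational* if $h$ is affine and $P=R(x,T)/q(x)$, where $R$ and $q$ are polynomial and $q(0)=1$.

Equation (2.1) determines the truncations $\epsilon_tg$ recursively, and $P(0,0)=0$ makes them compatible. Other equilibrium initial states are reduced to $0$ by translation. A rational system realizing $f$ computes its values along every trajectory on which $q$ does not vanish.

## 3. Algebraic Preliminaries

The lemmas of this section are known or routine. We include proofs of the forms we need.

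### 3.1 The Finite Generation Ideal

For an algebra $A$ which is a domain, let
$$\mathfrak g(A)=\{0\}\cup\{s\ne0 \mid A[1/s]\text{ is finitely generated}\}.$$
This set is a radical ideal (Derksen and Kemper, 2008, Proposition 2.10 of the arXiv version). It contains $1$ exactly when $A$ is finitely generated. If $0\neq s\in\mathfrak g(A)$, there is a finitely generated algebra $B$ with $s\in B\subseteq A\subseteq B[1/s]$.

**Lemma 3.1.** *Let $B\subseteq A$ be rings, and suppose that some coefficient of $q\in B[T]$ is a unit of $B$. If $a\in A[T]$ and $qa\in B[T]$, then $a\in B[T]$.*

*Proof.* Let $M$ be the $B$-submodule of $A/B$ generated by the coefficients of $a$. If $M\neq0$, then, being finitely generated, it has a quotient $B/\mathfrak n$ with $\mathfrak n$ maximal. The images of $a$ and $q$ in the domain $(B/\mathfrak n)[T]$ are then nonzero with product zero, which is impossible. ∎

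**Lemma 3.2.** *Let $A$ be a domain of transcendence degree $n$ with $\mathfrak g(A)\ne0$. Every prime $\mathfrak p\supseteq\mathfrak g(A)$ satisfies $\operatorname{trdeg}A/\mathfrak p\le n-2$. In particular, $A$ is finitely generated if $n\le1$.*

*Proof.* If $n=0$, then $A$ is finite dimensional over $k$ and there is no such prime. Let $n\ge1$, and suppose that $t_1,\dots,t_{n-1}\in A$ are algebraically independent modulo $\mathfrak p$. Put $D=k[t_1,\dots,t_{n-1}]$, with quotient field $L$. Choose $0\ne s\in\mathfrak g(A)$ and a finitely generated $B$ with $D[s]\subseteq B\subseteq A\subseteq B[1/s]$.

The ring $LB$ is the coordinate ring of an affine curve over $L$. Let $E$ be its normalization. The ring $EA$ lies between the Dedekind domain $E$ and $E[1/s]$, so it is the intersection of all but finitely many of the local rings of $E$. Thus it is the ring of an open subset of an affine curve, and is finitely generated over $L$. It is also a finite $LA$-module. By the Artin–Tate lemma, $LA$ is finitely generated over $L$. After enlarging $B$ we may assume $LB=LA$, so that $A/B$ is a torsion $D$-module.

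The $D$-torsion of $B/sB$ is an ideal of a Noetherian ring, so a single nonzero $c\in D$ annihilates it. With $B'=B[1/c]$, the $D$-module $B'/sB'$ is therefore torsion-free. So is $B'[1/s]/B'$, since it has an exhaustive increasing filtration with quotients $B'/sB'$. Its submodule $A[1/c]/B'$ is torsion, hence zero. Thus $c\in\mathfrak g(A)\subseteq\mathfrak p$, contradicting $D\cap\mathfrak p=0$. ∎

### 3.2 Formal Dependence

**Lemma 3.3.** *Let $b_1,\dots,b_r\in k[\xi_1,\dots,\xi_t]$ be algebraically independent. Suppose that $b_i=\Phi_i(g_1,\dots,g_N)$, where $\Phi_i\in k[[x_1,\dots,x_N]]$ and the $g_j$ are power series without constant term. Then $r\le N$.*

*Proof.* Let $d$ bound the degrees of the $b_i$. If $Q$ is a nonzero polynomial of degree at most $D$, then $Q(b)$ is a nonzero polynomial of degree at most $dD$. Hence $Q(\Phi)$ has a nonzero term of degree at most $dD$. The linear map $Q\mapsto Q(\Phi)\bmod (x)^{dD+1}$ is thus injective, and
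$$\binom{D+r}{r}\le\binom{dD+N}{N}.$$
Let $D\to\infty$. ∎

## 4. Finiteness Conditions

### 4.1 The Canonical State-Space

Put $\mathfrak g_f=\mathfrak g(\mathcal A_f)$, and let $Z_f\subseteq X_f$ be its zero set. A state lies outside $Z_f$ exactly when one of its principal open neighborhoods is an affine variety.

**Theorem 4.1.** *Let $f$ be finitely realizable, with $\dim\Sigma_f=n$. Then:*

*(a) The ideal $\mathfrak g_f$ is invariant. Consequently, every input maps $Z_f$ into itself.*

*(b) $x^\#\notin Z_f$. That is, $\mathcal A_f[1/c]$ is finitely generated for some $c\in\mathcal A_f$ with $c(0)=1$.*

*(c) $Z_f$ is empty or has dimension at most $n-2$.*

*Proof.* (a) Let $0\ne s\in\mathfrak g_f$, and let $c$ be a nonzero coefficient of $\theta s$. We must show that $c\in\mathfrak g_f$.

Choose a finitely generated $B_0$ with $s\in B_0\subseteq\mathcal A_f\subseteq B_0[1/s]$. Let $B\subseteq\mathcal A_f$ be generated by the components of $f$ and the coefficients of $\theta b$, where $b$ runs over a finite set of generators of $B_0$. Then $B$ is finitely generated, $\theta B_0\subseteq B[T]$, and $c\in B$.

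Take any $a\in\mathcal A_f$. For some $j$ we have $s^ja\in B_0$, and so
$$(\theta s)^j\,\theta a\in B[T].$$
The coefficient $c$ of $\theta s$ is a unit in $B[1/c]$. Applying Lemma 3.1 $j$ times to the inclusion $B[1/c]\subseteq\mathcal A_f[1/c]$, we find that all coefficients of $\theta a$ lie in $B[1/c]$.

These coefficients, for all $a$, together with the components of $f$, generate an invariant subalgebra of $\mathcal A_f$. By minimality this subalgebra is $\mathcal A_f$. Hence $\mathcal A_f[1/c]=B[1/c]$, and $c\in\mathfrak g_f$.

(b) By (S2) there is a nonzero $s\in\mathfrak g_f$. As $k$ is infinite, $s(u_1,\dots,u_t,0,0,\dots)\neq0$ for some $u_1,\dots,u_t\in U$. This number is the constant term of $(\cdots(s^{u_1})^{u_2}\cdots)^{u_t}$, which belongs to $\mathfrak g_f$ by (a). A scalar multiple of that element is the required $c$.

(c) Apply Lemma 3.2. ∎

The theorem gives a dynamical sufficient condition for the canonical realization to be polynomial.

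**Corollary 4.1.** *Let $f$ and $n$ be as above, and let $\Gamma_x$ be the closure of the set of states reachable from $x\in X_f$.*

*(a) If $x^\#\in\Gamma_x$, or if $\dim\Gamma_x\ge n-1$, then $x\notin Z_f$.*

*(b) If $k$ is algebraically closed and uncountable, and $\dim\Gamma_x\ge n-1$ for all $x\in X_f$, then $\Sigma_f$ is a polynomial system.*

*Proof.* If $x\in Z_f$, then $\Gamma_x\subseteq Z_f$, so (a) follows from the theorem. In (b), $\mathcal A_f$ has countable dimension over $k$ by (S2), so each maximal ideal has residue field $k$. Since $Z_f$ is empty, no maximal ideal contains $\mathfrak g_f$. ∎

### 4.2 Finite Realizability

**Lemma 4.1.** *Consider a rational system with state series $g$ and output $h$. There is a polynomial system on $k^{N+1}$ whose state, as a function of past inputs, is $(b,bg)$, where $b(0)=1$. Moreover, if all the truncations $\epsilon_th(g)$ are polynomials, then $h(g)\in\Psi^p$.*

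*Proof.* Let $d$ bound the degrees in $x$ of $q$ and $R$. The equations
$$z_0'=z_0^d\,q(z/z_0),\qquad z'=z_0^d\,R(z/z_0,u)$$
are polynomial and have $(1,0)$ as an equilibrium. Here and below, a prime denotes the next state. By induction, the state after $t$ inputs is $(b_t,\,b_t\,\epsilon_tg)$ with $b_t(0)=1$. This proves the first assertion.

Since $h$ is affine, $a=b\,h(g)$ is a linear function of the new state, so $a\in\Psi^p$. If $\epsilon_th(g)$ is polynomial, the identity $\epsilon_ta=\epsilon_tb\cdot\epsilon_th(g)$ bounds its degree in each variable by that of $a$, independently of $t$. ∎

**Theorem 4.2.** *For a polynomial response map $f$, the following are equivalent:*

*(a) $f$ is finitely realizable.*

*(b) Some principal open neighborhood of $x^\#$ in $X_f$ is an affine variety.*

*(c) $f$ is realized by a rational system.*

*(d) $f=a/b$, where $(a,b)\in\Psi^p\times\Psi$ is the response of a polynomial system on an affine space, and $b(0)=1$.*

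*(e) $f$ is realized by a formal system.*

*(f) $\dim_k\mathfrak m_f/\mathfrak m_f^2<\infty$.*

*When these hold, the pair in (d) can be chosen to have a polynomial realization, on an affine variety, of dimension at most $\dim\Sigma_f+1$.*

*Proof.* (a) ⇒ (b) is Theorem 4.1(b).

(b) ⇒ (c). Let $c(0)=1$ with $\mathcal A_f[1/c]$ finitely generated. Choose $g_1,\dots,g_N\in\mathfrak m_f$ such that $\mathcal A_f\subseteq k[g,1/c]$. We may take $g_1=c-1$ and include the components of $f-f(0)$ among the $g_i$. Then
$$\theta g=R(g,T)/(1+g_1)^e$$
for some $e\geq0$ and some polynomial vector $R$. Comparing constant terms gives $R(0,0)=0$. After renaming variables, this identity is (2.1) with $q=(1+x_1)^e$. Finally, $f$ is an affine function of $g$.

(c) ⇒ (d). Use Lemma 4.1 with $a=b\,h(g)$. For the $g$ just constructed, the finitely generated invariant algebra $k[b,bg]$ lies in $\mathcal A_f[b]$. By (S1), this also gives the dimension bound.

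(d) ⇒ (e). Translate the initial state to the origin, and expand the quotient of the output polynomials as a power series.

(e) ⇒ (a). Let $B$ be the algebra of Volterra series of the form $\Phi(g)$, with $\Phi\in k[[x]]$. It contains the components of $f$. Since $\theta(\Phi(g))=\Phi(P(g,T))$, each coefficient of $\theta(\Phi(g))$ is again a power series in $g$. Thus $B$ is invariant, and $\mathcal A_f\subseteq B$. Lemma 3.3 gives $\operatorname{trdeg}\epsilon_t\mathcal A_f\le N$ for all $t$. Now apply (S3) and (S2).

(b) ⇒ (f). Inverting an element outside $\mathfrak m_f$ does not change $\mathfrak m_f/\mathfrak m_f^2$.

(f) ⇒ (a). Let $g_1,\dots,g_N\in\mathfrak m_f$ span $\mathfrak m_f/\mathfrak m_f^2$. Their monomials of degree $j$ span $\mathfrak m_f^j/\mathfrak m_f^{j+1}$, and elements of $\mathfrak m_f^j$ have order at least $j$ in $\xi$. By successive approximation, every element of $\mathcal A_f$ is a power series in $g$. Conclude as in (e) ⇒ (a). ∎

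No assumption on the characteristic was made. Condition (f) thus complements the Jacobian criterion of [S], Theorem 5.6, which is stated in characteristic zero.

## 5. Some Examples and Counterexamples

### 5.1 Hazewinkel's Conjecture

A *decomposition* of a $k$-system ([S], Definition 8.1) is a finite family of disjoint quasi-affine varieties, immersed in the state space, whose union $X_0$ contains $x^\#$ and is preserved by all inputs. Such an $X_0$ is a Noetherian topological space containing every reachable state.

When $f$ has a polynomial realization, $\Sigma_f$ has a decomposition ([S], Theorem 8.1). Hazewinkel conjectured that one can then take $X_0=X_f$.

**Lemma 5.1.** *Let $S$ be a set of states of a single-output $k$-system. Suppose that, for infinitely many $\ell$, some state of $S$ has a zero-input output sequence beginning with $\ell$ zeros followed by a one. Then $S$ lies in no Noetherian subspace of the state space.*

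*Proof.* The states whose first $\ell$ zero-input outputs vanish form a closed set $F_\ell$. The decreasing chain $F_\ell\cap S$ does not stabilize. ∎

**Theorem 5.1.** *Let $f$ be the response of the polynomial system on $k^2$ given by*
$$x'=x(1+yu),\qquad w'=w+y(x-1-w^2),\qquad y=1-xw,$$
*with output $y$ and initial state $(1,0)$. Then $X_f$ is not Noetherian. Hence Hazewinkel's conjecture fails in dimension two over every infinite field.*

*Proof.* The point $(1,0)$ is an equilibrium. Applying $u_1$ and then $u_2$ leads to $((1+u_1)(1+u_2),\,u_1)$, so the reachable set is dense. Thus $k[x,w]$ embeds in $\Psi$. Under this embedding, $\mathcal A_f$ is generated by the polynomials $y^v$ that give the output after the input word $v$.

Substituting $xw=1-y$ in $y'=1-x'w'$ gives
$$y'=y\left[-u+(1+yu)\left(1+x-x^2+\frac{(1-y)^2}{x}\right)\right].\tag{5.1}$$
We run the system over the field $k((\tau))$, keeping the inputs in $k$. Put $O=k[[\tau]]$, and define
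$$W_0=\tau O\times O,\qquad W_\ell=\{(x,w)\mid x\in\tau(1+\tau O),\ y\in\tau^\ell(1+\tau O)\}\quad(\ell\ge1).$$
Every input preserves $W_0$, and $y\in1+\tau O$ on $W_0$.

On $W_\ell$ with $\ell\ge1$, we have $1+yu\in1+\tau O$, and the bracket in (5.1) lies in $\tau^{-1}(1+\tau O)$. Hence $x'\in\tau(1+\tau O)$ and $y'\in\tau^{\ell-1}(1+\tau O)$. If $\ell=1$, this gives $w'=(1-y')/x'\in O$. So every input maps $W_\ell$ into $W_{\ell-1}$.

It follows that evaluation at the point $(\tau,(1-\tau^\ell)/\tau)\in W_\ell$ sends each $y^v$, and therefore all of $\mathcal A_f$, into $O$. Reducing modulo $\tau$ gives a homomorphism $\chi_\ell:\mathcal A_f\to k$, that is, a state of $\Sigma_f$. It satisfies $\chi_\ell(y^v)=0$ for $|v|<\ell$ and $\chi_\ell(y^v)=1$ for $|v|\ge\ell$. Apply Lemma 5.1. ∎

By Lemma 3.2, canonical systems of dimension at most one are polynomial. So the dimension of this example is exactly two, and it is the least possible.

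### 5.2 The Denominator and the Extra Dimension

**Theorem 5.2.** *Let $m=p=1$, and define nonnegative integers $\rho_j$ and a response $f$ by*
$$\rho_j=5^j+\operatorname{Re}\,(3+4i)^j,\qquad f=\prod_{j\ge1}(1+\xi_j)^{\rho_j}.$$
*Then $\dim\Sigma_f=3$, and:*

*(a) $f$ has no polynomial realization.*

*(b) If $f=a/b$ with $a,b\in\Psi$ and $b(0)=1$, every polynomial realization of $(a,b)$ has dimension at least $4$.*

*Proof.* Let $\Lambda$ be the group of integer sequences $(\lambda_j)_{j\ge1}$ satisfying the recurrence with characteristic polynomial $(z-5)(z^2-6z+25)$. The first three terms identify $\Lambda$ with $\mathbb Z^3$. The shift $\sigma$ is invertible on $V=\Lambda\otimes\mathbb R$. The sequences $\sigma^j\rho$ span $V$, because $\rho$ has a nonzero component for each of the three eigenvalues.

For $\lambda\in\Lambda$, put $v^\lambda=\prod_j(1+\xi_j)^{\lambda_j}\in k[[\xi]]$. These series are linearly independent, and they remain so after applying $\epsilon_3$. If $\lambda\ge0$ termwise, then $v^\lambda\in\Psi$ and
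$$\theta v^\lambda=(1+T)^{\lambda_1}v^{\sigma\lambda}.$$
So $\mathcal A_f$ is generated by the $v^{\sigma^j\rho}$, and it has transcendence degree $3$. Let $\theta_0$ denote $\theta$ followed by $T\mapsto0$. Then $\theta_0v^\lambda=v^{\sigma\lambda}$.

Both parts rest on the following fact.

(∗) *No polyhedral cone $K\subseteq V$ of nonnegative sequences spans $V$ and satisfies $\sigma K\subseteq K$.*

In a suitable basis, $\sigma/5$ is a rotation about an axis. It has infinite order, since $(3+4i)/5$ is not an algebraic integer. A closed cone preserved by $\sigma$ is therefore preserved by the whole circle of rotations about that axis. The cone $K$ is pointed, so it is generated by finitely many extreme rays. The connected circle group permutes these rays, and hence fixes each of them. They all lie on the axis, which proves (∗).

(a) Suppose that $f$ lies in a finitely generated invariant subalgebra $C\subseteq\Psi$, with normalization $\bar C$. Let $\Lambda_0$ be the group generated by the $\sigma^j\rho$. For $\lambda\in\Lambda_0$, the series $v^\lambda$ lies in the quotient field of $C$. Put
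$$S=\{\lambda\in\Lambda_0\mid v^\lambda\in\bar C\}.$$
Membership in $\bar C$ is tested by the valuations of its height-one primes. Only finitely many of these are nontrivial on the finitely generated group $\{v^\lambda\mid\lambda\in\Lambda_0\}$. Thus $S$ is defined by finitely many integer linear inequalities, and it generates a polyhedral cone $K$. This cone contains all $\sigma^j\rho$, so it spans $V$.

For $\lambda\in S$, take a monic equation for $v^\lambda$ over $C$. Applying $\epsilon_t$ shows that $\prod_{j\le t}(1+\xi_j)^{\lambda_j}$ is integral over $k[\xi_1,\dots,\xi_t]$. Hence $\lambda\ge0$. Applying $\theta_0$ to the same equation shows that $\sigma\lambda\in S$. This contradicts (∗), and (a) follows from (S1).

(b) Suppose that $a$ and $b$ lie in a finitely generated invariant $C\subseteq\Psi$ with $\operatorname{trdeg}C\le3$. We have $v^{\sigma^j\rho}=\theta_0^ja/\theta_0^jb$, and the denominator has constant term $1$. For $t\ge3$, the quotient field of $\epsilon_tC$ therefore contains all $\epsilon_tv^{\sigma^j\rho}$. It follows that $\operatorname{trdeg}C=3$, and that $\epsilon_tC$ is algebraic over
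$$L_t=k(\epsilon_tv^\lambda\mid\lambda\in\Lambda).$$

The image of $\Lambda$ in $\mathbb Z^t$ is a direct summand. After a monomial change of the coordinates $1+\xi_j$, the field $L_t$ is generated by the first three coordinates. A Laurent polynomial algebraic over $L_t$ cannot involve the others. So, for $c\in C$, the polynomial $\epsilon_tc$ is a finite linear combination of the $\epsilon_tv^\lambda$ with $\lambda\in\Lambda$ and $\lambda_1,\dots,\lambda_t\ge0$. The combination is determined by $\epsilon_3c$, so it does not depend on $t$. Hence $c$ is a finite linear combination of series $v^\lambda$ with $\lambda\ge0$.

Let $S$ be the monoid generated by the exponents occurring in a finite set of generators of $C$. Every exponent occurring in an element of $C$ lies in $S$. Since $\theta_0C\subseteq C$ and $\sigma$ is injective, $\sigma S\subseteq S$. Since $\operatorname{trdeg}C=3$, the monoid $S$ spans $V$. The cone it generates contradicts (∗). ∎

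## 6. Deciding Polynomial Realizability

By Theorem 4.2(c), every finitely realizable map can be specified by finitely many polynomials. It thus makes sense to ask for a test of polynomial realizability.

**Theorem 6.1.** *From a two-counter machine $M_0$ one can compute a rational system with integer coefficients and $m=p=1$ having the following properties over every infinite field.*

*(a) It realizes a finitely realizable polynomial response map $f$.*

*(b) If $M_0$ halts when started with empty counters, then $f$ has a polynomial realization.*

*(c) Otherwise, $f$ has no polynomial realization, and no $k$-system realizing $f$ has a decomposition into quasi-affine varieties.*

*Consequently, polynomial realizability of finitely realizable maps given in this form is undecidable.*

The last assertion follows from the others, because halting from empty counters is undecidable for two-counter machines (Minsky, 1967). We first describe the system.

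### 6.1 Counters as Orders of Vanishing

Construct a deterministic four-counter machine $M$ that simulates $M_0$ in counters 1 and 2. After each simulated step, $M$ passes through a *marked* control state and adds one to counter 3. It then moves the content of counter 3 to counter 4 and back, one unit per step. If $M_0$ halts, so does $M$. Otherwise $M$ visits the marked state infinitely often, with unbounded gaps between visits.

Number the control states $1,\dots,r$, with $1$ initial, $2$ marked, and $r$ halting. In control state $i$, with set of empty counters $\zeta\subseteq\{1,2,3,4\}$, the machine moves to state $\delta(i,\zeta)$ and adds $d_j(i,\zeta)\in\{-1,0,1\}$ to counter $j$. Empty counters are never decremented, and in state $r$ nothing changes. Let $\kappa_0,\kappa_1,\dots$ be the run from the configuration $\kappa_0=(1;0,0,0,0)$.

The state variables are $x$ and $\omega=(z_1,\dots,z_r,w_1,\dots,w_4)$. Put
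$$\pi_{i\zeta}=z_i\prod_{j\in\zeta}w_j\prod_{j\notin\zeta}(1-w_j),$$
and define $F(x,\omega)=(\tilde z,\tilde w)$ by
$$\tilde z_l=\sum_{\delta(i,\zeta)=l}\pi_{i\zeta},\qquad \tilde w_j=w_j\sum_{i,\zeta}\pi_{i\zeta}^3\,x^{d_j(i,\zeta)}.$$
Let $\omega^{(i)}$ be the vector in which $z$ is the $i$-th unit vector and all $w_j=1$. The system is
$$x'=xe,\qquad \omega'=eF(x,\omega)+(1-e)\,\omega^{(1)},\qquad e=1-x^2w_1w_2w_3w_4\,u,\tag{6.1}$$
with output $z_2$ and initial state $(1,\omega^{(r)})$. This state is an equilibrium, and the only denominator, $x$, equals $1$ there. So (6.1) is a rational system.

Let $[\,\cdot\,]$ denote $1$ or $0$ according as the enclosed condition holds or fails. For a domain $O$, say that a point $(x,\omega)$ with entries in $O$ and $x\neq0$ *encodes* $\kappa=(i;n_1,\dots,n_4)$ *over $O$* if
$$z_l\in[l=i]+xO,\qquad w_j\in x^{n_j}(1+xO)\qquad\text{for all } l,j.$$
When $x$ is a unit, every configuration is encoded.

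**Lemma 6.1.** *Let $(x,\omega)$ encode $\kappa$ over a local domain $O$, and let $u\in O$ be such that $e\ne0$. If $x$ is a unit, then $(x',\omega')$ encodes $\kappa_0$. Otherwise it encodes the successor of $\kappa$.*

*Proof.* If $x$ is a unit, then $F(x,\omega)$ has entries in $O$ and $x'O=eO$. Thus $\omega'\equiv\omega^{(1)}\pmod{x'}$, as required.

Suppose that $x$ is not a unit. We have $w_j\equiv[n_j=0]\pmod x$. Hence $\pi_{i\zeta}\in1+xO$ for the pair $(i,\zeta)$ determined by $\kappa$, and $\pi_{i\zeta}\in xO$ for all other pairs. So $\tilde z$ has the required residue modulo $x$.

Let $d_j$ be the increment prescribed at $\kappa$. The sum defining $\tilde w_j$ has one term in $x^{d_j}(1+xO)$, and its other terms lie in $x^2O\subseteq x^{d_j+1}O$. Therefore $(x,F(x,\omega))$ encodes the successor of $\kappa$.

Since $1-e\in x^{n_j+2}O\subseteq x^{n_j+d_j+1}O$ for every $j$, the same is true of $(x,\omega')$. Finally, $e$ lies in the multiplicative group $1+xO$, so replacing $x$ by $xe$ does not change the encoding conditions. ∎

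### 6.2 Proof of Theorem 6.1

(a) Apply indeterminate inputs $u_1,u_2,\dots$ in this order, and let $(x_t,\omega_t)$ be the state after $t$ steps. As a power series, $x_t$ has constant term $1$, so the factor $e$ is never zero.

Let $O$ be the localization of $k[u_1,u_2,\dots]$ at a maximal ideal. By Lemma 6.1 and induction, each $(x_t,\omega_t)$ encodes over $O$ some configuration of the run. In particular, its entries lie in $O$. A domain is the intersection of its localizations at maximal ideals, so these entries are polynomials. Lemma 4.1 shows that the response $f$ lies in $\Psi$, and Theorem 4.2 shows that it is finitely realizable.

(b) The set $\mathcal K$ of configurations in the run is now finite. Regard $x$ and $\omega$ as indeterminates, and put $E=k[x^{\pm1},\omega]$. For $\kappa=(i;n_1,\dots,n_4)\in\mathcal K$, let $R_\kappa\subseteq E$ be the algebra generated by
$$x,\qquad \frac{z_l-[l=i]}{x}\quad(1\le l\le r),\qquad \frac{w_j-x^{n_j}}{x^{n_j+1}}\quad(1\le j\le4).$$
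The point $(x,\omega)$ encodes $\kappa$ over $R_\kappa$. At any point encoding $\kappa$ over a domain $O\supseteq k$, the elements of $R_\kappa$ take values in $O$. Put $R=\bigcap_{\kappa\in\mathcal K}R_\kappa$. Then $k[x,\omega]\subseteq R$, so $R[1/x]=E$.

*The algebra $R$ defines a realization of $f$.* Take $\varphi\in R$, and put $u=T$ in (6.1). By Lemma 6.1, $(x',\omega')$ encodes a member of $\mathcal K$ over each localization of $R_\kappa[T]$ at a maximal ideal. Hence
$$\varphi(x',\omega')\in\bigcap_\kappa R_\kappa[T]=R[T].$$
We obtain a $k$-system on $X(R)$ with output $z_2$, whose initial state is evaluation at $(1,\omega^{(r)})$. It follows (6.1) on the dense set of input words of each length along which $x$ does not vanish. Its response is therefore $f$.

*The algebra $R$ is finitely generated.* Let $N\ge1$ bound the counter values in $\mathcal K$. Put $\phi(w)=w(1-w)^{N+1}/x$, and let $\phi^\nu$ be its $\nu$-th iterate. Over any domain $O$ containing $x$, the map $\phi$ sends
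$$x^j(1+xO)\to x^{j-1}(1+xO),\qquad 1+xO\to x^NO,\qquad x^jO\to x^{j-1}O\qquad(j\ge1).$$
Thus, if $w\in x^j(1+xO)$ and $0\le\nu\le N$, then $\phi^\nu(w)\in[\nu=j]+xO$. The elements $p_\kappa=z_i\prod_j\phi^{n_j}(w_j)$ consequently satisfy
$$p_\kappa\in[\kappa=\lambda]+xR_\lambda\qquad(\kappa,\lambda\in\mathcal K).$$
In particular, $p_\kappa\in R$ and $1-\sum_\kappa p_\kappa\in xR$.

If $\varphi\in R_\kappa$ and $\lambda\ne\kappa$, then $p_\kappa^j\varphi\in R_\lambda$ for large $j$, because $R_\lambda[1/x]=E$. Hence $R[1/p_\kappa]=R_\kappa[1/p_\kappa]$, which is finitely generated. The ideal $\mathfrak g(R)$ thus contains $x$ and all the $p_\kappa$, so it contains $1$.

(c) In the proof of (a), take $O$ to be the local ring at the input sequence $(1,0,0,\dots)$. Then $x_1=1-u_1$ is not a unit, and neither is any later $x_t$. By Lemma 6.1, $(x_{t+1},\omega_{t+1})$ encodes $\kappa_t$ over $O$. For this input, the output at time $t+1$ is therefore $1$ if $\kappa_t$ has the marked control state, and $0$ otherwise.

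Since $M_0$ does not halt, this sequence contains infinitely many ones, with unbounded gaps. By Lemma 5.1, in any $k$-system realizing $f$, the reachable set lies in no Noetherian subspace. Such a system is not polynomial and has no decomposition. ∎

**Remark 6.1.** The question in [S] concerns maps for which $\Sigma_f$ is known not to be polynomial. The problem remains undecidable under this promise. Run (6.1) beside the system of Theorem 5.1, with separate inputs and outputs. This does not affect polynomial realizability. Setting the first input to zero maps the joint observation algebra onto that of Theorem 5.1, so the joint algebra is not finitely generated.

## 7. Other Topics

It is asked in [S], Section 8.4, whether a polynomial system over an algebraically closed field, started at an equilibrium, reaches all its reachable states in bounded time.

**Example 7.1.** Let $k$ have characteristic zero, and consider
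$$x'=x(1-xu),\qquad w'=(1-xu)(w+1-x),$$
with equilibrium initial state $(1,0)$. A transition from a state with $x\neq0$ to one with $x'=0$ must end at $(0,0)$, and the input $u=1$ makes this transition from the initial state. Every input sends $(0,w)$ to $(0,w+1)$. So, for each integer $j\ge0$, the state $(0,j)$ is reachable in $j+1$ steps and in no fewer. The answer is therefore negative, for instance over $\mathbb C$.

Finite realizability implies polynomial realizability when $\dim\Sigma_f\le1$, by Lemma 3.2. It does not when $\dim\Sigma_f=3$, by Theorem 5.2. We have not settled dimension two.

## 8. Addendum: Connection to Other Work

The framework, the canonical realization, and facts (S1)–(S3) are Sontag's. The closest predecessors of Section 4 are the almost-polynomiality theorem and the generically defined rational realization of [S], Section 8.1, which may have a pole at the initial state. Lemma 5.1 is the contrapositive of the finite-time observability argument of Sontag and Rouchaleau (1976). Rational realizations in continuous time were studied by Wang and Sontag (1992) and by Němcová and van Schuppen (2009).

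The ideal $\mathfrak g(A)$ appears in work of Onoda and Yoshida (1982) and Onoda (1984) on subrings of affine domains, and in that of Derksen and Kemper (2008) on invariant theory. It is clearly preserved by automorphisms. The point of Theorem 4.1(a) is that, for an observation algebra, it is preserved by the dynamics without any invertibility assumption. Lemma 3.1 is a form of McCoy's theorem on zero divisors, and Lemma 4.1 is the usual passage to homogeneous coordinates.

The obstruction (∗) is classical in the theory of $\mathbb N$-rational series, where it goes back to Berstel, and in positive linear realization; see Berstel and Reutenauer (2011) and Benvenuti and Farina (2004). Theorem 5.2 applies it to nonlinear realizations of arbitrary dimension. For sequences without inputs, Cadilhac et al. (2020) separated rational from polynomial recursions by a different, arithmetic argument.

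The recent preprint *Positivity Is Undecidable for Polynomial Maps* (2026) also stores the counters of a machine as exponents. It concerns the signs of coordinates along an integer orbit. Section 6 uses orders of vanishing instead, and needs no ordering of the field.

## References

Benvenuti, L. and Farina, L. (2004). A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* 49, 651–664.

Berstel, J. and Reutenauer, C. (2011). *Noncommutative Rational Series with Applications.* Cambridge University Press.

Cadilhac, M., Mazowiecki, F., Paperman, C., Pilipczuk, M., and Sénizergues, G. (2020). On polynomial recursive sequences. arXiv:2002.08630.

Derksen, H. and Kemper, G. (2008). Computing invariants of algebraic groups in arbitrary characteristic. *Adv. Math.* 217, 2089–2129. arXiv:0704.2594.

Minsky, M. (1967). *Computation: Finite and Infinite Machines.* Prentice-Hall.

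Němcová, J. and van Schuppen, J. H. (2009). Realization theory for rational systems: the existence of rational realizations. *SIAM J. Control Optim.* 48, 2840–2856.

Onoda, N. (1984). Subrings of finitely generated rings over a pseudo-geometric ring. *Japan. J. Math.* 10, 29–53.

Onoda, N. and Yoshida, K. (1982). On Noetherian subrings of an affine domain. *Hiroshima Math. J.* 12, 377–384.

*Positivity Is Undecidable for Polynomial Maps* (2026). arXiv:2612.22225.

Sontag, E. D. (2026). Discrete-time polynomial systems with inputs and outputs: structure, reachability, observability, and minimal realizations. arXiv:2609.36423. Cited as [S].

Sontag, E. D. and Rouchaleau, Y. (1976). On discrete-time polynomial systems. *Nonlinear Anal.* 1, 55–64.

Wang, Y. and Sontag, E. D. (1992). Algebraic differential equations and rational control systems. *SIAM J. Control Optim.* 30, 1126–1149.
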